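# Learning Gaussian Tree Models: Analysis of Sample Complexity and the Limits of Chain Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of samples that the maximum-likelihood (Chow–Liu) estimator needs to recover a Gaussian tree on $d$ nodes with error probability $\delta$ is determined, up to a universal constant factor, for every tree, every choice of edge correlations and every $\delta\le 1/20$. It is the sum of two terms. One counts confusable pairs of adjacent edges. The other is a Gaussian width that the error exponent does not see. The formula shows how far the extremal-structure theorem of Tan, Anandkumar and Willsky extends to finite samples. For every fixed set of correlations, the star remains the hardest tree up to a constant factor, and no estimator has a worst case of smaller order. The Markov chain does not remain the easiest tree. There are correlations for which every chain needs order $\log^2 d$ samples while a caterpillar needs order $\log d$, and this gap is the largest possible. For every set of correlations, an explicit caterpillar is shown to be the easiest tree up to a constant factor.

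## I. Introduction

Tree-structured graphical models are a standard way to describe the dependence among many variables when samples are scarce. The maximum-likelihood (ML) tree is a maximum-weight spanning tree, as Chow and Liu showed [1], so it is cheap to compute. Its reliability depends both on the shape of the true tree and on the correlations along the edges.

Tan, Anandkumar and Willsky [2] separated these two influences for Gaussian models by fixing the set of edge correlations and varying the tree. They showed that the star minimizes a closed-form approximation of the error exponent. They also showed that the chain with sorted correlations maximizes it when all magnitudes are below $0.63$, and they left open whether this cap is needed.

An exponent describes the limit in which the error probability tends to zero while the model stays fixed. It does not give the number of samples needed for, say, 95% confidence. We therefore ask three questions. (i) How many samples does a given Gaussian tree require? (ii) Which trees are the hardest and the easiest by this measure? (iii) By how much can the star and the chain fail to be extremal?

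### A. Summary of Main Results

We prove matching upper and lower bounds on the sample complexity of the ML estimator for each individual model (Theorem 1). The constants are universal, and the correlations may be arbitrarily close to $0$ or $\pm1$.

We then solve both extremal problems up to constant factors. The star is the hardest tree, and its sample complexity is a minimax lower bound even for estimators that are told the set of correlations (Theorem 6). Every chain obeys a lower bound that involves its total length (Theorem 7). A caterpillar avoids this cost and is the easiest tree (Theorem 8).

Finally, if the correlations are capped at $\bar\rho$, the worst ratio between the best chain and the best tree has order

$$\min\left\{\frac1{1-\bar\rho^{\,2}},\ \frac{\log(d/\delta)}{\log(1/\delta)}\right\}$$

(Theorem 9). So at fixed confidence, the cap $0.63$ can be raised to any constant below $1$ at the price of a constant factor, but it cannot be removed.

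### B. Related Work

Error exponents for discrete trees were derived in [3]. The finite-sample results on exact recovery that we know of summarize a model by one or two worst-case parameters. Bresler and Karzand [4] found the minimax sample complexity of Ising trees in terms of the weakest and strongest edges. Nikolakakis, Kalogerias and Sarwate treated noisy Gaussian and Ising trees [5], and general discrete trees in terms of the smallest mutual-information gap [6]. Wang *et al.* [7] obtained the minimax rate $\Theta(\gamma^{-2}\log d)$ for Gaussian trees with faithfulness parameter $\gamma$. The lower bounds in these works concern the worst model in a class, so they cannot rank individual trees. Theorem 1 is two-sided for each model.

Tandon, Tan and Zhu [8] showed that, for a fixed homogeneous Ising tree, the error probability is asymptotically proportional to the number of adjacent edge pairs. Our first term is a non-asymptotic, inhomogeneous counterpart of this count. Our second term resembles the gap-normalized Gaussian width that Katz-Samuels *et al.* [9] use for linear bandits. Their scores are linear in the noise, whereas ours are normalized quadratic forms.

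Several proof ideas come from elsewhere. The use of line graphs is from [2]. The comparison in Appendix B adapts the proof of Chevet's inequality [10]. The independence of partial correlations in Appendix C is akin to the vine construction of [11]. Moving a leaf to create a confusable Gaussian tree is studied in [12].

### C. Paper Outline

Section II fixes notation. Section III gives the sample complexity, and Section IV estimates its second term. Section V treats extremal structures, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

The symbols $c$ and $C$ denote positive universal constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Logarithms are natural unless a base is shown.

### A. Gaussian Tree Models

Let $x=(x_v)$ have a zero-mean Gaussian distribution $p$ that is Markov on a tree with $d\ge3$ nodes. The edge correlations satisfy $0<|\rho_e|<1$. Multiplying the variables by nonzero constants does not change the ML tree, so we take unit variances and $\rho_e>0$. The correlation $\rho_{uv}$ of any two nodes is the product of the $\rho_e$ along the path between them. Set

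$$\tau_{uv}:=1-\rho_{uv}^2,\qquad \lambda_e:=\rho_e^2/\tau_e,\qquad \kappa_{ef}:=\min\{\lambda_e\tau_f,\ \lambda_f\tau_e\}.$$

If $\rho_e\le\rho_f$, then $\kappa_{ef}=\lambda_e\tau_f\le\rho_e^2$. Hence

$$\kappa_{ef}\le\min\{\rho_e^2,\rho_f^2\}<1. \tag{1}$$

We write $e\sim f$ if the distinct edges $e$ and $f$ share a node. The *length* of a path is the sum of the $\tau_e$ along it. If the path from $u$ to $v$ has length $\ell$, then

$$1-e^{-\ell}\le\tau_{uv}\le\ell. \tag{2}$$

For an oriented edge $(i,j)$, the *branch* $V_{ij}$ is the set of nodes other than $j$ that lie on $j$'s side of the edge. For $v\in V_{ij}$, define the residual $\xi_v:=x_v-\rho_{jv}x_j$. It has variance $\tau_{jv}$. By the Markov property, the family $(\xi_v)_{v\in V_{ij}}$ is independent of $(x_u)_{u\notin V_{ij}}$.

### B. ML Estimation

Given $n$ i.i.d. samples, let $X_v\in\mathbb R^n$ collect the observations of $x_v$. Put $U_v:=X_v/|X_v|$ and $\hat\rho_{uv}:=\langle U_u,U_v\rangle$. The quantities $\hat\tau$ and $\hat\lambda$ are defined from $\hat\rho$ as above.

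The ML tree is the maximum-weight spanning tree for the weights $|\hat\rho_{uv}|$ [1], [2]. Let $\mathcal F_n$ be the event that the true tree is not the unique maximizer. This event occurs exactly when there is a *crossover*: a non-edge $(u,v)$ and an edge $e$ on its path with $|\hat\rho_{uv}|\ge|\hat\rho_e|$. For $n=1$ all weights are equal, so $\mathbb P(\mathcal F_1)=1$.

### C. Problem Statement

Throughout, $0<\delta\le1/20$. We study the sample complexity

$$N(p,\delta):=\min\{n:\mathbb P(\mathcal F_n)\le\delta\}.$$

For comparison, the error exponent of [2] is $K_p:=\lim_n-n^{-1}\log\mathbb P(\mathcal F_n)$.

## III. Deriving the Sample Complexity

### A. Two Sources of Error

**Definition 1 (Adjacency Term).** $A=A(p,\delta)$ is the unique positive solution of

$$\sum_{\{e,f\}:\,e\sim f}\exp(-A\kappa_{ef})=\delta .$$

**Definition 2 (Branch Term).** For an oriented edge $(i,j)$, let

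$$W_{ij}:=\mathbb E\max_{v\in V_{ij}}\frac{|x_v-\rho_{jv}x_j|}{1-\rho_{jv}^2},$$

with $W_{ij}=0$ if the branch is empty. Then $B=B(p):=\max_{(i,j)}W_{ij}^2/\lambda_{ij}$.

The term $A$ accounts for errors within triples of nodes. The term $B$ accounts for the event that some node of a branch beats $j$ as the partner of $i$. The numerator in $W_{ij}$ is the fluctuation available to $v$, and the denominator is the handicap that correlation decay imposes on it.

### B. Sample Complexity for Structure Learning

**Theorem 1 (Sample Complexity of Every Gaussian Tree).** There are universal constants $c,C>0$ such that, for every $p$ and $\delta$,

- (a) $\mathbb P(\mathcal F_n)\le\delta$ for all $n\ge C(A+B)$;
- (b) $\mathbb P(\mathcal F_n)>\delta$ for all $n\le c(A+B)$.

In particular, $N(p,\delta)\asymp A(p,\delta)+B(p)$.

*Proof (Sketch).* We expand $\hat\rho_{uv}$ around an edge on the path from $u$ to $v$. The terms linear in the residuals are controlled by the widths $W_{ij}$. After an inversion in the unit sphere, so is the bilinear term. For (b), we show that many errors within triples are conditionally independent, and that the node attaining the maximum in Definition 2 produces a crossover. The full proofs are in Appendices B and C. ∎

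Let $\kappa_{(1)}\le\kappa_{(2)}\le\cdots$ list the values $\kappa_{ef}$ over adjacent pairs.

**Lemma 2 (Properties of $A$).** Let $A_0:=\max_m\log(m/\delta)/\kappa_{(m)}$. Then $A_0\le A\le2A_0$ and $A\ge\max\{\log d,\log(1/\delta)\}$. For $s\ge1$, we have $\sum_{e\sim f}\exp(-sA\kappa_{ef})\le\delta^s$.

*Proof.* For every $m$ we have $\delta\ge m\exp(-A\kappa_{(m)})$, so $A\ge A_0$. Also $\sum_m\exp(-2A_0\kappa_{(m)})\le\sum_m\delta^2/m^2\le\delta$, so $A\le2A_0$. There are at least $d-2$ adjacent pairs, so (1) gives $A\ge\log((d-2)/\delta)$. The last claim follows from $\sum z_m^s\le(\sum z_m)^s$ for $z_m\ge0$. ∎

**Corollary 3 (What the Exponent Determines).** We have $K_p\asymp\kappa_{(1)}$ and

$$\log(1/\delta)/K_p\ \lesssim\ N(p,\delta)\ \lesssim\ \log(d/\delta)/K_p.$$

*Proof.* The smallest $\tau_{jv}$ in a nonempty branch equals $\tau_f$ for an edge $f$ at $j$. The usual bound on a Gaussian maximum gives

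$$W_{ij}^2\le2\log(2d)/\tau_f. \tag{3}$$

Thus $\log(1/\delta)/\kappa_{(1)}\le A+B\lesssim\log(d/\delta)/\kappa_{(1)}$. Both claims follow from Theorem 1, the first by letting $\delta\to0$. ∎

## IV. Simplification of the Branch Term

Two estimates of $B$ suffice for the extremal problems. Let $\omega(p):=\mathbb E\max_v|x_v|$ and $\lambda_{\min}:=\min_e\lambda_e$.

**Lemma 4 (Lower Bound from the Weakest Edge).** $A+B\gtrsim\omega(p)^2/\lambda_{\min}$.

*Proof.* Let $(i,j)$ be the weakest edge. For $v\in V_{ij}$ we have $|x_v|\le|x_j|+|\xi_v|/\tau_{jv}$, and likewise on the other side. Hence $\omega(p)\le2+W_{ij}+W_{ji}$. Finally, $1/\lambda_{\min}\le1/\kappa_{(1)}\le A$. ∎

**Lemma 5 (Width of a Path).** Consider a path of length $\ell$ that starts at $j$ with the edge $f$ and runs inside a branch $V_{ij}$. With the maximum taken over its nodes $v\ne j$,

$$\mathbb E\max_v|\xi_v|/\tau_{jv}\ \lesssim\ \tau_f^{-1/2}+\sqrt{\log(2+\ell)}.$$

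*Proof.* See Appendix D. ∎

## V. Extremal Structures for Learning

### A. Formulation

Fix $\boldsymbol\rho=(\rho_1,\dots,\rho_{d-1})$ with $0<\rho_1\le\dots\le\rho_{d-1}<1$. Then $\tau_k$ is nonincreasing, $\lambda_k$ is nondecreasing, and $\kappa_{kl}=\lambda_k\tau_l$ for $k<l$. As in [2], let $\mathcal P(\boldsymbol\rho)$ be the set of unit-variance tree models that carry these correlations on their edges in some order.

Let $N_{\rm best}$ be the minimum of $N(p,\delta)$ over $\mathcal P(\boldsymbol\rho)$. Let $N_{\rm chain}$ be the minimum over all chains in this set, and let $N_{\rm star}$ be the value for the star. Define

$$L:=\sum_k\tau_k,\qquad H:=\max\Big\{1,\ \max_k\tau_k\log(k+1)\Big\}.$$

Finally, let $A_*$ be the adjacency term of the sorted chain, so that $\sum_{k=1}^{d-2}\exp(-A_*\lambda_k\tau_{k+1})=\delta$. We claim that

$$A(p,\delta)\ge A_*\quad\text{for all }p\in\mathcal P(\boldsymbol\rho). \tag{4}$$

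Indeed, $\kappa_{kl}\le\kappa_{m,m+1}$ whenever $k\le m<l$. So for each $a>0$, the path $1,2,\dots,d-1$ is a minimum spanning tree of the complete graph with weights $\exp(-a\kappa_{kl})$. The adjacent pairs of any tree form its line graph, which is connected and hence contains a spanning tree. This proves (4).

### B. Main Results: Worst and Best Tree Structures

**Theorem 6 (Hardest Tree and Minimax Bound).** Let $S:=S_1+S_2$, where

$$S_1:=\max_{k\le d-2}\frac{\log(k/\delta)}{\lambda_k\tau_{d-1}},\qquad S_2:=\max_{2\le l\le d-1}\frac{\log(d-l)}{\lambda_1\tau_l}.$$

- (a) $\max_{p\in\mathcal P(\boldsymbol\rho)}N(p,\delta)\asymp N_{\rm star}\asymp S$.
- (b) If $n\le S/32$, every estimator has error probability greater than $\delta$ on some $p\in\mathcal P(\boldsymbol\rho)$. This holds even if it knows $\boldsymbol\rho$ and the variances.

*Proof (Idea).* In a star all pairs of edges are adjacent, and its adjacency term dominates both terms of any other tree. See Appendix E. ∎

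**Theorem 7 (Chains).** Every chain $p\in\mathcal P(\boldsymbol\rho)$ satisfies $N(p,\delta)\asymp A(p,\delta)+\log(2+L)/\lambda_1$. Consequently,

$$N_{\rm chain}\asymp A_*+\frac{\log(2+L)}{\lambda_1}.$$

*Proof.* Lemma 5 gives $B\lesssim1/\kappa_{(1)}+\log(2+L)/\lambda_1$, and $1/\kappa_{(1)}\le A$. Theorem 1 then gives the upper bound.

For the lower bound, mark one end of the chain. Walk along it and mark a node whenever the length since the last mark reaches $1$. This marks at least $L/2$ nodes. By (2), their pairwise correlations are at most $e^{-1/2}$. Sudakov's minoration (Appendix A) and the bound $\omega(p)\ge\sqrt{2/\pi}$ give $\omega(p)^2\gtrsim\log(2+L)$. Now apply Lemma 4 and Theorem 1. The formula for $N_{\rm chain}$ follows from (4). ∎

A long chain of strong edges thus contains many weakly correlated nodes, all of which compete for the weakest edge. Gathering the strong edges into stars keeps the nodes close together. However, a star placed right next to a weaker edge gives that edge many close competitors. The following tree balances the two effects.

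**Definition 3 (Layered Caterpillar).** Edge $k$ has *level* $s\ge0$ if $2^{-s-1}<\tau_k\le2^{-s}$. Start from one node, the *tip* of the spine, and process $k=1,\dots,d-1$ in order. Edge $k$ joins the tip to a new node. Either it is a *leg* and the tip stays where it is, or it extends the spine and the new node becomes the tip.

Let $y$ be the current length of the spine, and let $y_t$ be its length just before the first edge of level $t$ is processed. An edge of level $s$ is a leg if and only if $s\ge1$, it is not the last edge of its level, and

$$y\ge y_t+\sqrt{2^{-t}H}\quad\text{for every nonempty level }t\text{ with }1\le t\le s. \tag{5}$$

**Theorem 8 (Easiest Tree).** We have

$$N_{\rm best}\asymp A_*+\frac{H}{\lambda_1},$$

and the layered caterpillar attains this order.

*Proof.* See Appendix F. ∎

### C. Influence of the Cap on the Correlations

**Theorem 9 (Largest Possible Failure of the Chain).** For all $d\ge3$, $\delta\le1/20$ and $\bar\rho\in[1/\sqrt2,1]$,

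$$\sup_{\boldsymbol\rho:\ \rho_{d-1}\le\bar\rho}\ \frac{N_{\rm chain}}{N_{\rm best}}\ \asymp\ \min\left\{\frac1{1-\bar\rho^{\,2}},\ \frac{\log(d/\delta)}{\log(1/\delta)}\right\},$$

where $1/0=\infty$.

*Proof.* Put $\bar\tau=1-\bar\rho^{\,2}$, $u=\log(1/\delta)$ and $D=\log d$. The right side is within a factor $2$ of $(u+D)/(u+\bar\tau D)$.

For any admissible $\boldsymbol\rho$ we have $\lambda_1A_*\ge u$, $H\ge\bar\tau D$ and $\log(2+L)\lesssim D$. By Theorems 7 and 8, the ratio is $\lesssim1+D/(u+\bar\tau D)$. This is the upper bound.

For the lower bound, take

$$\lambda_1=\frac1{\log d},\qquad \tau_k=\max\left\{\frac1{\log_2(k+2)},\ \bar\tau\right\}\quad(2\le k\le d-1). \tag{6}$$

This vector is admissible, since $\tau_1\ge\tau_2=1/2\ge\bar\tau$. We have $\lambda_1\tau_2=1/(2D)$. For $k\ge2$, we have $\lambda_k\tau_{k+1}=(1-\tau_k)\tau_{k+1}/\tau_k\ge1/4$. Hence $A_*\asymp Du$.

Moreover, $H\le1+\bar\tau D$, while $L\ge(d-2)/\log_2(d+1)$ gives $\log(2+L)\asymp D$. Therefore $N_{\rm chain}\asymp D(u+D)$ and $N_{\rm best}\lesssim D(u+\bar\tau D)$. ∎

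Take (6) with $\bar\tau=0$ and $\delta=1/20$. Corollary 3 and Theorems 6–8 give the following orders.

| Tree | $1/K_p$ | $N(p,\delta)$ |
|---|---|---|
| Layered caterpillar | $\log d$ | $\log d$ |
| Sorted chain | $\log d$ | $\log^2 d$ |
| Star | $\log^2 d$ | $\log^3 d$ |

The caterpillar and the chain attain the two ends of the range in Corollary 3. A union bound over crossovers cannot give the first row: by Lemma 10 below, each of the $d-2$ crossovers of the weakest edge has probability at least $\frac14e^{-n/\log d}$.

Diameter does not explain the ranking either. In this example, every level $s\ge1$ except possibly the last has more than $2^{s/2+1}$ edges, enough to meet its own condition in (5). So level $s$ puts at most $2^{s/2+1}+2$ edges on the spine. Since $2^s\le\log_2(d+1)$, the caterpillar has diameter $O(\sqrt{\log d})$.

## VI. Conclusion

We have found the sample complexity of the ML estimator on every Gaussian tree up to a universal constant. At fixed confidence, the star's extremality survives up to a constant factor. The chain's extremality fails by a factor as large as $\log d$, and no larger, and a caterpillar takes its place.

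We have not optimized the constants. Theorem 6(b) covers all estimators. The other results, like those of [2], concern the ML estimator, and we do not claim that other estimators must pay the branch term.

## Appendix A: Standard Tools

In (G1)–(G3), $(Z_t)$ and $(Y_t)$ are centered Gaussian vectors with $m$ coordinates. See [10], [13] for (G1)–(G3), [14] for (G4), and [15] for (T1) and (T2).

- **(G1)** If all variances are at most $\sigma^2$ and $M=\max_t|Z_t|$, then $\mathbb EM\le\sigma\sqrt{2\log(2m)}$. Each tail $\mathbb P(\pm(M-\mathbb EM)\ge z)$ is at most $e^{-z^2/(2\sigma^2)}$.
- **(G2)** (Sudakov–Fernique) If $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max Z_t\le\mathbb E\max Y_t$.
- **(G3)** (Sudakov) If $\mathbb E(Z_s-Z_t)^2\ge\epsilon^2$ for all $s\ne t$, then $\mathbb E\max Z_t\ge c\epsilon\sqrt{\log m}$.
- **(G4)** For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix are all within $\sqrt k+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$.
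- **(T1)** (Bretagnolle–Huber) $P(E)+Q(E^c)\ge\frac12e^{-D(P\|Q)}$ for every event $E$.
- **(T2)** (Fano) If $m\ge2$ equally likely hypotheses satisfy $D(P_t\|Q)\le\Delta$ for some $Q$, then every test errs with probability at least $1-(\Delta+\log2)/\log m$.

Below, $P_j$ is the orthogonal projection onto $X_j^\perp$, so $\hat\tau_{jv}=|P_jU_v|^2$. We set $w_{jv}:=P_jX_v/|P_jX_v|$. For $v\in V_{ij}$, the vector $\Xi_v:=X_v-\rho_{jv}X_j$ holds the $n$ samples of $\xi_v$. Define

$$g_v:=\langle w_{ji},\Xi_v\rangle,\qquad M_{ij}:=\max_{v\in V_{ij}}|g_v|/\tau_{jv}.$$

The unit vector $w_{ji}$ is independent of $(\Xi_v)$, so $(g_v)$ has the same law as $(\xi_v)$. Thus $\mathbb EM_{ij}=W_{ij}$, and (G1) applies to $M_{ij}$ with $\sigma^2=1/\tau_f$ for some other edge $f$ at $j$.

## Appendix B: Proof of Theorem 1(a)

Let $n\ge C_0(A+B)$, where $C_0$ is a large universal constant. Let $G$ be the event that every linear combination of at most three variables satisfies

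$$\tfrac n2\operatorname{Var}\Big(\sum\alpha_vx_v\Big)\le\Big|\sum\alpha_vX_v\Big|^2\le2n\operatorname{Var}\Big(\sum\alpha_vx_v\Big).$$

Whitening each triple and applying (G4) gives $\mathbb P(G^c)\le Cd^3e^{-cn}$. Since $\hat\tau_{uv}=\min_\alpha|X_v-\alpha X_u|^2/|X_v|^2$, on $G$ we have

$$n/2\le|X_v|^2\le2n,\qquad\tau_{uv}/4\le\hat\tau_{uv}\le4\tau_{uv}.$$

Fix an edge $e=(i,j)$. For $u\in V_{ji}\cup\{i\}$ and $v\in V_{ij}\cup\{j\}$, put $s_u=P_iU_u$ and $s_v=P_jU_v$. Then

$$\hat\rho_{uv}=\hat\rho_{iu}\hat\rho_e\hat\rho_{jv}+\hat\rho_{iu}\langle U_i,s_v\rangle+\hat\rho_{jv}\langle s_u,U_j\rangle+\langle s_u,s_v\rangle .$$

On $G$,

$$1-|\hat\rho_{iu}\hat\rho_{jv}|\ge(\hat\tau_{iu}+\hat\tau_{jv})/2\ge(\tau_{iu}+\tau_{jv})/8.$$

Since $2/100<1/32$, the edge $e$ has no crossover on $G$ if the following hold for all $u\in V_{ji}$ and $v\in V_{ij}$:

1. $\hat\rho_e\ge\rho_e/4$;
2. $|\langle U_i,s_v\rangle|\le\rho_e\tau_{jv}/100$ and $|\langle s_u,U_j\rangle|\le\rho_e\tau_{iu}/100$;
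3. $|\langle s_u,s_v\rangle|\le\rho_e(\tau_{iu}+\tau_{jv})/100$.

For each condition, we bound the probability that $G$ holds and the condition fails.

*Condition 1.* We have $\langle X_i,U_j\rangle=\rho_e|X_j|+\sqrt{\tau_e}\,g$ with $g$ standard normal. On $G$, the condition holds if $g\ge-\sqrt{n\lambda_e/8}$. The failure probability is at most $e^{-n\lambda_e/16}$.

*Condition 2.* We have $\langle U_i,s_v\rangle=\sqrt{\hat\tau_e}\,g_v/|X_v|$. On $G$, its magnitude is at most $\sqrt{8\tau_e/n}\,M_{ij}\tau_{jv}$. So the first inequality holds if $M_{ij}\le\sqrt{n\lambda_e}/300$. Since $n\ge C_0B$, we have $W_{ij}\le\sqrt{n\lambda_e}/600$. By (G1), the failure probability is at most $e^{-cn\lambda_e\tau_f}$ for some $f\sim e$. The second inequality is symmetric.

*Condition 3.* Write $\xi_u=\langle a_u,\gamma\rangle$ and $\xi_v=\langle b_v,\gamma'\rangle$ with independent standard Gaussian vectors $\gamma,\gamma'$. Here $|a_u|^2=\tau_{iu}$ and $|b_v|^2=\tau_{jv}$. Correspondingly, $\Xi_u=\Gamma a_u$ and $\Xi_v=\Gamma'b_v$, where the standard Gaussian matrices $\Gamma,\Gamma'$ and the pair $(X_i,X_j)$ are independent. Define

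$$F(a,b):=\frac{ab^T}{|a|^2+|b|^2},\qquad Z_{uv}:=\operatorname{Tr}\big(\Gamma'^TP_jP_i\Gamma\,F(a_u,b_v)\big).$$

Then $\langle s_u,s_v\rangle=(\tau_{iu}+\tau_{jv})Z_{uv}/(|X_u||X_v|)$. So on $G$ it suffices that $\max|Z_{uv}|\le n\rho_e/200$.

The event $G$ implies that $|\Gamma a|^2\le2n|a|^2$ for every $a$ in the span of any two of the $a_u$. Condition on $X_i$, $X_j$ and a matrix $\Gamma$ with this property. Then $Z$ is a centered Gaussian process. Its variances are at most $n/2$, because $\|F\|_F\le1/2$. By (G1),

$$\mathbb E\max|Z_{uv}|\le C\sqrt{n\log d}. \tag{7}$$

For signs $\sigma,\sigma'$, we also have

$$\mathbb E(\sigma Z_{uv}-\sigma'Z_{u'v'})^2\le2n\,\|F(\sigma a_u,b_v)-F(\sigma'a_{u'},b_{v'})\|_F^2,$$

because the columns of this difference lie in the span of $a_u$ and $a_{u'}$.

Now let $\bar a=a/|a|^2$ and $\bar b=b/|b|^2$. Direct substitution shows that $F(a,b)=F(\bar a,\bar b)$. The points $(\sigma\bar a_u,\bar b_v)$ lie outside the unit ball, and there $F$ is $1$-Lipschitz. To see this, write $F$ as the projection onto the ball followed by the map $(a,b)\mapsto ab^T$. The projection is $1$-Lipschitz. The derivative of the second map has norm at most $\sqrt{|a|^2+|b|^2}\le1$ on the ball.

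We may therefore apply (G2) to compare $\sigma Z_{uv}$ with the process $\sqrt{2n}\,(\sigma\langle\bar a_u,\gamma\rangle+\langle\bar b_v,\gamma'\rangle)$. Since $\langle\bar a_u,\gamma\rangle=\xi_u/\tau_{iu}$ and $\langle\bar b_v,\gamma'\rangle=\xi_v/\tau_{jv}$, this gives

$$\mathbb E\max|Z_{uv}|\le\sqrt{2n}\,(W_{ji}+W_{ij}). \tag{8}$$

If $\rho_e^2\ge1/2$, use (7) and $n\ge C_0\log d$. Otherwise $\lambda_e\le2\rho_e^2$, so both widths are at most $\rho_e\sqrt{2B}$, and we use (8). In either case $\mathbb E\max|Z_{uv}|\le n\rho_e/400$. By (G1), the failure probability is at most $e^{-cn\rho_e^2}$.

By (1), each of the four failure probabilities for $e$ is at most $\exp(-cn\kappa_{ef})$ for some $f\sim e$. Summing over the edges,

$$\mathbb P(\mathcal F_n)\le Cd^3e^{-cn}+8\sum_{e\sim f}\exp(-cn\kappa_{ef}).$$

For large $C_0$, Lemma 2 bounds the right side by $\delta/2+8\delta^2\le\delta$. ∎

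## Appendix C: Proof of Theorem 1(b)

We may assume $n\ge2$. For an edge $e=(i,j)$, write $X_i=\rho_eX_j+\sqrt{\tau_e}Z$. Then

$$\hat\lambda_e=\frac{(\sqrt{\lambda_e}|X_j|+\langle Z,U_j\rangle)^2}{|P_jZ|^2},\qquad\hat\tau_e=\frac{\tau_e|P_jZ|^2}{|X_i|^2}.$$

The variables $\chi_k^2/k$ and their reciprocals are tight, uniformly in $k\ge1$. So for each edge, with probability at least $0.9$,

$$\hat\lambda_e\le C(\lambda_e+1/n)\quad\text{and}\quad\hat\tau_e\le C\tau_e. \tag{9}$$

**Lemma 10 (One Crossover).** For $e=(i,j)$ and $v\in V_{ij}$,

$$\mathbb P(|\hat\rho_{iv}|\ge|\hat\rho_e|)\ge\tfrac14\exp(-n\lambda_e\tau_{jv}).$$

*Proof.* Let $P$ be the law of the samples of $(x_i,x_j,x_v)$, and let $Q$ be this law with $j$ and $v$ interchanged. The marginal of $(x_j,x_v)$ is the same under both. The conditional law of $x_i$ is $\mathcal N(\rho_ex_j,\tau_e)$ under $P$ and $\mathcal N(\rho_ex_v,\tau_e)$ under $Q$. Hence $D(P\|Q)=n\lambda_e(1-\rho_{jv})\le n\lambda_e\tau_{jv}$. By symmetry, the crossover event $E$ satisfies $Q(E^c)\le P(E)$. Apply (T1). ∎

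**Lemma 11 (Many Crossovers).** For every $m$,

$$\mathbb P(\mathcal F_n)\ge\tfrac12\Big[1-\exp\big(-c\sqrt m\,e^{-Cn\kappa_{(m)}}\big)\Big].$$

*Proof.* For adjacent edges $e=(i,j)$ and $f=(j,v)$, let $r_{ef}=\langle w_{ji},w_{jv}\rangle$. Then

$$\hat\rho_{iv}=\hat\rho_e\hat\rho_f+r_{ef}\sqrt{\hat\tau_e\hat\tau_f}.$$

Let $a\le b$ be the two numbers $|\hat\rho_e|$ and $|\hat\rho_f|$. A crossover occurs if

$$\operatorname{sign}(\hat\rho_e\hat\rho_f)\,r_{ef}\ge\theta_{ef}:=\frac{a(1-b)}{\sqrt{(1-a^2)(1-b^2)}}. \tag{10}$$

Note that $\theta_{ef}\le a/(1+b)\le1/2$ and $\theta_{ef}^2\le\min\{\hat\lambda_e\hat\tau_f,\hat\lambda_f\hat\tau_e\}$.

The $m$ pairs with the smallest $\kappa_{ef}$ are edges of the line graph. They contain a forest $\Phi$ with at least $\sqrt m$ edges, because a graph whose spanning forest has $k$ edges has at most $k^2$ edges.

We claim that the $r_{ef}$ for pairs in $\Phi$ are independent of one another and of all the edge correlations $\hat\rho_e$. We also claim that each is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

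To prove this, root the tree and reveal the children of one node $j$ at a time, writing $X_v=\rho_{jv}X_j+\sqrt{\tau_{jv}}Z_v$. Given the past, the scalars $\langle Z_v,U_j\rangle$ and $|P_jZ_v|$ and the directions $w_{jv}$ are all independent. The directions are uniform on the unit sphere of $X_j^\perp$. At most one direction at $j$, that of its parent, is already fixed. By rotation invariance, the Gram matrix $R_j$ of all directions at $j$ has the law of the Gram matrix of independent uniform unit vectors.

The joint conditional law of $R_j$ and the scalars does not depend on the past. So the matrices $R_j$, the scalars and the norm of the root vector are mutually independent. The scalars and this norm determine every $\hat\rho_e$. Within one $R_j$, entries indexed by a forest are independent, as one sees by removing leaves one at a time. This proves both claims.

Each $r_{ef}$ has the law of $g/\sqrt{g^2+\chi^2_{n-2}}$, with $g$ an independent standard normal. For $0\le\theta\le1/2$, this variable is at least $\theta$ whenever $g>2\theta\sqrt n$ and $\chi^2_{n-2}\le2n$. So it is at least $\theta$ with probability at least $ce^{-Cn\theta^2}$.

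By (9), each pair in $\Phi$ has $\theta_{ef}^2\le C(\kappa_{(m)}+1/n)$ with probability at least $0.8$. By Markov's inequality, at least half of the pairs do so with probability at least $1/2$. Condition on edge correlations for which this happens. Then at least $\sqrt m/2$ of the independent events (10) have probability at least $ce^{-Cn\kappa_{(m)}}$ each. The lemma follows. ∎

*The adjacency term.* By Lemma 10 and $\delta<1/16$, we have $\mathbb P(\mathcal F_n)>\delta$ whenever $n\le\frac12\log(1/\delta)/\kappa_{(1)}$. By Lemma 11, there are universal $m_0$ and $c$ such that $\mathbb P(\mathcal F_n)\ge1/4$ whenever $m\ge m_0$ and $n\le c(\log m)/\kappa_{(m)}$.

Let $m$ attain the maximum that defines $A_0$. If $m\ge\max\{m_0,1/\delta\}$, then $A_0\le2(\log m)/\kappa_{(m)}$, and we use the second bound. Otherwise $A_0\le C\log(1/\delta)/\kappa_{(1)}$, and we use the first. Hence there is a universal $c_1>0$ with $\mathbb P(\mathcal F_n)>\delta$ for all $n\le c_1A$.

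*The branch term.* It remains to treat $c_1A<n\le c_2B$, for a small universal $c_2$ to be chosen. Let $e=(i,j)$ attain $B$. By Lemma 2, $n\ge c_1\log d$ and $n\lambda_e\tau_f\ge c_1$ for every $f\sim e$. Therefore

$$W_{ij}^2\ge n\lambda_e/c_2\ge c_1/(c_2\tau_f). \tag{11}$$

For $v\in V_{ij}$, write $X_v=Y_v+g_vw_{ji}$ with $Y_v\perp w_{ji}$. Given $(X_i,X_j)$, the families $(g_v)$ and $(Y_v)$ are independent, and the law of $(g_v)$ does not depend on the conditioning. So $(g_v)$ is independent of $(X_i,X_j,(Y_v))$.

Let $v^*$ maximize $|g_v|/\tau_{jv}$. Each of the following four events has probability at least $0.9$, with constants $c,C$ that do not depend on $c_2$.

- $M_{ij}\ge W_{ij}/2$. This follows from (G1) and (11) when $c_2$ is small.
- $\hat\lambda_e\le C\lambda_e$. This follows from (9) and $n\lambda_e\ge c_1$.
- $|\Xi_v|^2\le Cn\tau_{jv}$ for all $v\in V_{ij}$. This follows from (G4), a union bound and $n\ge c_1\log d$.
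- $|Y_{v^*}|\ge c\sqrt n$.

For the last event, $v^*$ is independent of $(Y_v)$, so it suffices to treat a fixed $v$. Given $(X_i,X_j)$, the vector $Y_v$ is Gaussian in dimension $n-1$, with covariance $\tau_{jv}I$ and a mean of norm $\rho_{jv}|X_j|$. Its norm increases stochastically with $|X_j|$. If $|X_j|^2$ were $\chi^2_{n-1}$ rather than $\chi^2_n$, then $|Y_v|^2$ would be exactly $\chi^2_{n-1}$. So $|Y_v|^2$ stochastically dominates $\chi^2_{n-1}$, as needed.

Now consider the identity

$$\hat\rho_{iv}=\hat\rho_e\hat\rho_{jv}+\sqrt{\hat\tau_e}\,g_v/|X_v|.$$

Negating all the $g_v$ preserves the joint law, the node $v^*$, the four events and the first term. It negates the second term. So with probability at least $0.3$, all four events hold and the two terms have the same sign at $v^*$.

We have $1-|\hat\rho_{jv}|\le\hat\tau_{jv}\le|\Xi_v|^2/|X_v|^2$. So $(i,v^*)$ then gives a crossover with $e$, provided that

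$$M_{ij}\,\tau_{jv^*}|X_{v^*}|\ge\hat\lambda_e^{1/2}\,|\Xi_{v^*}|^2 .$$

On the four events, this holds once $W_{ij}\ge C\sqrt{n\lambda_e}$, which (11) ensures for small $c_2$. Hence $\mathbb P(\mathcal F_n)\ge0.3>\delta$. Part (b) follows with $c=\frac12\min\{c_1,c_2\}$. ∎

## Appendix D: Proof of Lemma 5

Along the path, $\xi_v/\rho_{jv}$ has independent increments and variance $s_v:=\tau_{jv}/\rho_{jv}^2$. We may therefore write $\xi_v=\rho_{jv}\beta(s_v)$ for a Brownian motion $\beta$.

If $\tau_{jv}\le1/2$, then

$$\frac{|\xi_v|}{\tau_{jv}}=\frac{|\beta(s_v)|}{\rho_{jv}s_v}\le\sqrt2\,\sup_{s\ge\tau_f}\frac{|\beta(s)|}{s}.$$

By time inversion, the supremum has the law of $\sup_{s\le1/\tau_f}|\beta(s)|$. Its mean is at most $2\tau_f^{-1/2}$ by Doob's inequality.

If $\tau_{jv}>1/2$, then $|\xi_v|/\tau_{jv}\le4\max_u|x_u|$, where $u$ ranges over the whole path. Split the nodes greedily into at most $2\ell+1$ consecutive blocks, each of length at most $1/2$. In a block that starts at $u$, the same representation and (2) give $|x_v|\le|x_u|+\sup_{s\le1}|\beta_u(s)|$ for a Brownian motion $\beta_u$. So the maximum over a block exceeds $2z$ with probability at most $6e^{-z^2/2}$. A union bound over the blocks gives $\mathbb E\max_u|x_u|\lesssim\sqrt{\log(2+\ell)}$. ∎

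## Appendix E: Proof of Theorem 6

*Part (a).* Let $a$ be the adjacency term of the star. We first show that $a\asymp S$.

The $k$ pairs $(k',d-1)$ with $k'\le k$ have $\kappa\le\lambda_k\tau_{d-1}$. The $d-l$ pairs $(1,l')$ with $l'\ge l$ have $\kappa\le\lambda_1\tau_l$. By Lemma 2, $a\ge\max\{S_1,S_2\}$.

Conversely, take the $m$ pairs $k'<l'$ with the smallest $\kappa$. Let $k$ be their largest first index and $l$ their smallest second index. Then $m\le k(d-l)$, and both $\lambda_k\tau_{d-1}$ and $\lambda_1\tau_l$ are at most $\kappa_{(m)}$. Hence $\log(m/\delta)/\kappa_{(m)}\le S$, and $a\le2S$.

Now let $p\in\mathcal P(\boldsymbol\rho)$. All pairs of edges are adjacent in the star, so $A(p,\delta)\le a$. Fix $e=(i,j)$. For $v\in V_{ij}$, let $f(v)$ be the last edge on the path from $j$ to $v$. This map is injective, and $\lambda_e\tau_{jv}\ge\kappa_{e,f(v)}$. For $s\ge1$, Lemma 2 applied to the star gives

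$$\mathbb P\Big(\max_v\xi_v^2/\tau_{jv}^2\ge2sa\lambda_e\Big)\le2\sum_{f\ne e}\exp(-sa\kappa_{ef})\le2\delta^s.$$

Integrating in $s$ gives $W_{ij}^2\lesssim a\lambda_e$, so $B(p)\lesssim a$. By Theorem 1, $N(p,\delta)\lesssim a\lesssim N_{\rm star}$.

*Part (b).* Start from the star with center $0$ in which leaf $k$ has correlation $\rho_k$. Note that $n\le\max\{S_1,S_2\}/16$.

Suppose first that $S_1\ge S_2$, and let $k$ attain $S_1$. Attach each leaf $k'\le k$, with correlation $\rho_{k'}$, either to $0$ or to $d-1$, according to independent fair coins. The law of the other nodes does not depend on the coins. By Markov's inequality, $|X_0-X_{d-1}|^2\le8n\tau_{d-1}$ with probability at least $3/4$.

Condition on samples of the other nodes for which this holds. We then face $k$ independent binary tests. Each has divergence at most $4n\lambda_k\tau_{d-1}\le\frac14\log(k/\delta)$. By (T1), each has Bayes error at least $\frac14(\delta/k)^{1/4}$. The average error probability of any estimator is therefore at least

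$$\tfrac34\big[1-\exp(-\tfrac14k^{3/4}\delta^{1/4})\big]\ge\delta^{1/4}/6>\delta.$$

Suppose next that $S_2>S_1$, and let $l$ attain $S_2$. Then $d-l\ge4$, since otherwise $S_2\le\log(1/\delta)/(\lambda_1\tau_{d-1})\le S_1$. Attach leaf $1$, with correlation $\rho_1$, to a uniformly chosen node among $l,\dots,d-1$. With $n$ samples, each such model has divergence at most $n\lambda_1\tau_l\le\frac1{16}\log(d-l)$ from the star. By (T2), the average error probability is at least $1-\frac1{16}-\frac12>\delta$. ∎

## Appendix F: Proof of Theorem 8

*Lower bound.* Root any $p\in\mathcal P(\boldsymbol\rho)$. If edge $k$ joins a parent $u$ to a child $v$, put $\eta_k=x_v-\rho_kx_u$. These innovations are independent, have variances $\tau_k$, and satisfy $|\eta_k|\le2\max_v|x_v|$. Applying (G3) to $\eta_1,\dots,\eta_k$ gives $\omega(p)^2\gtrsim\tau_k\log k$. Since also $\omega(p)^2\ge2/\pi$, we get $\omega(p)^2\gtrsim H$. Lemma 4, (4) and Theorem 1 give $N(p,\delta)\gtrsim A_*+H/\lambda_1$.

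*Upper bound.* Let $p$ be the layered caterpillar, rooted at its starting node. Call a spine node with legs a *hub*. The first and last edges of each level lie on the spine, so all edges at a hub have the same level $s\ge1$. We record three facts.

1. If $e$ has level $s\ge1$ and $f$ has level at most $s$, then $\lambda_e\tau_f\ge2^{s-1}2^{-s-1}=1/4$.

2. The length $\ell$ of the spine satisfies $\log(2+\ell)\lesssim H$. Indeed, level $0$ has at most $e^{2H}$ edges, by the definition of $H$. Every other spine edge is the last of its level or violates (5) for some $t$. The spine edges that violate (5) for a given $t$ have total length at most $\sqrt{2^{-t}H}+2^{-t}$. Summing over the levels gives $\ell\le e^{2H}+C\sqrt H$.

3. $\mathbb E\max_k|\eta_k|\lesssim\sqrt H$. Indeed, $\tau_k\le H/\log(k+1)$, so $\mathbb P(\max_k|\eta_k|>z\sqrt H)\le2\sum_k(k+1)^{-z^2/2}$.

Two adjacent edges either have consecutive indices or have the same level $s\ge1$. By Fact 1, for every $a>0$,

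$$\sum_{e\sim f}\exp(-a\kappa_{ef})\le\sum_k\exp(-a\lambda_k\tau_{k+1})+d^2e^{-a/4}.$$

Lemma 2, applied to the sorted chain, now gives $A(p,\delta)\lesssim A_*$.

To bound $B$, fix $e=(i,j)$ with a nonempty branch. Suppose first that every other edge $f$ at $j$ has $\lambda_e\tau_f\ge1/4$. Then (3) gives $W_{ij}^2/\lambda_e\lesssim\log d\le A_*$.

Otherwise, Fact 1 shows that $j$ is not a hub. So $j$ has exactly one other edge $f$, which lies on the spine. Fact 1 also shows that either $f$ has level $0$, or $f$ is the first edge of a level $t$ higher than that of $e$. In both cases, every hub $h\in V_{ij}$ satisfies

$$\tau_{jh}\ge\tfrac12\min\{1,\sqrt{H\tau_f}\}. \tag{12}$$

In the first case this holds because $\tau_{jh}\ge\tau_f>1/2$. In the second, (5) shows that the path from $j$ to $h$ has length at least $\sqrt{2^{-t}H}\ge\sqrt{H\tau_f}$, and (2) applies.

If leg $k$ joins such a hub $h$ to a leaf $v$, then $\xi_v=\rho_k\xi_h+\eta_k$ and $\tau_{jv}\ge\tau_{jh}$. Hence

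$$|\xi_v|/\tau_{jv}\le|\xi_h|/\tau_{jh}+|\eta_k|/\tau_{jh}.$$

Lemma 5 and Fact 2 control the spine nodes, including the hubs. Fact 3 and (12) control the last term. Together they give $W_{ij}\lesssim\tau_f^{-1/2}+\sqrt H$, so

$$\frac{W_{ij}^2}{\lambda_e}\lesssim\frac1{\lambda_e\tau_f}+\frac H{\lambda_1}\le A(p,\delta)+\frac H{\lambda_1}.$$

Thus $A+B\lesssim A_*+H/\lambda_1$, and Theorem 1(a) completes the proof. ∎
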